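# Null-Step Cycling and Its Removal in a Variable Metric Method for Nondifferentiable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric bundle method of Vlček and Lukšan protects its matrices by a scaling and a correction. It is shown that these two safeguards can undo each other, so that the published global convergence theorem is false as stated. For every admissible choice of the parameters, the method started with the identity matrix makes null steps forever, from an open set of starting points, on every sufficiently large multiple of the Euclidean norm. The safeguards cannot simply be omitted either. Without them, and with plain linearization errors as locality measures, the method can be trapped at a nonstationary kink of a convex polyhedral function of two variables, whatever admissible stepsizes follow two initial unit steps. A one-line change of the scaling restores global convergence under the original assumptions.

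**Key Words.** Nonsmooth minimization, variable metric methods, bundle methods, null steps, counterexamples, global convergence.

## 1. Introduction

We consider the minimization of a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$, given an oracle that returns $f(y)$ and one element of the Clarke subdifferential $\partial f(y)$. A point $x$ is stationary if $0\in\partial f(x)$.

The variable metric (VM) method of Vlček and Lukšan (Ref. 1) extends their convex method (Ref. 2) and underlies the limited memory bundle method (Ref. 3). It uses the null steps, aggregation, and locality measures of Ref. 4, but it aggregates only three subgradients. The remaining information is stored in a matrix $H_k$, which receives symmetric rank-one (SR1) updates in null steps. Two safeguards act on this matrix: a scaling limits the length of the direction by means of a constant $D$, and a correction $\varrho I$ keeps the matrix from becoming too small. Theorem 3.2 of Ref. 1 asserts that all cluster points are stationary, provided the initial level set is bounded and the line searches are finite.

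The computations in Ref. 1 use $D=10^{50}$ and $\varrho=10^{-12}$, so the safeguards are almost switched off. This raises the question of what they accomplish. Can the null steps go on forever at a nonstationary point, either with the safeguards or without them?

Classical analyses exclude this by changing the proximal parameter monotonically during null steps (Refs. 5–6), or by skipping the matrix update in such steps (Ref. 7). BFGS and Shor updates performed at a fixed point are studied in Ref. 8. Failures on nonsmooth convex functions are known for scaled memoryless BFGS (Ref. 9) and for full BFGS on a polyhedral function in the plane (Ref. 10). These failures concern methods with no null steps or aggregation, which are the very devices that bundle methods use to secure convergence. We know of no earlier example of nonconvergence for the method of Ref. 1.

We show that the answer is affirmative in both cases, and we give a remedy.

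(a) For all admissible parameters, the published method can remain at its starting point forever on $f(x)=\Lambda|x|$, whatever the stepsize and interpolation rules (Theorem 3.1). Thus Lemma 3.6, Theorem 3.2, and Remark 3.1 of Ref. 1 are false as stated. Taking $D$ at least as large as the diameter of the level set, the scale suggested in Ref. 1, does not help. In that case there is a smooth nonconvex counterexample for $N\ge2$, with unit initial stepsizes and bisection (Theorem 3.2). Both examples need slopes much larger than $D/\varrho$, so they cast no doubt on the computations reported in Ref. 1.

(b) With the safeguards removed and the distance term of the locality measure set to zero, as is usual for convex functions, the SR1 updates themselves can trap the method at a nonstationary kink (Theorem 4.1). After two unit steps, no admissible choice of stepsizes escapes.

(c) If the scaling contracts the matrix toward $\varrho I$ instead of toward zero in one branch of the algorithm, the convergence theorem holds under its original assumptions (Theorem 5.1).

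Section 2 recalls the method. Results (a), (b), and (c) are proved in Sections 3, 4, and 5. Section 6 gives two small examples that can be checked by hand.

## 2. Description of the Method

We restate Algorithm 2.1 of Ref. 1. Everything that concerns null steps is given in full. The operations that follow a descent step are condensed into Step 7, since only their listed properties are needed.

**Algorithm 2.1.**

Data. Constants $t_{\max}>2$, $t_{\rm aux}\in(0,1)$, $\epsilon\ge0$, $\varrho\in(0,1)$, $L\ge1$, $D>0$.

Step 0. Initiation. Take $x_1$, $g_1\in\partial f(x_1)$, and a positive-definite $\check H_1$. Put $i_C=i_U=n_C=0$ and $k=1$.

Step 1. Reset. Put $\tilde g_k=g_k$, $\tilde\alpha_k=0$, $m=k$.

Step 2. Scaling and Correction. With $\theta_k=\min[1,D/|\check H_k\tilde g_k|]$, replace $\check H_k$ by $\theta_k\check H_k$. If now
$$\tilde g_k^T\check H_k\tilde g_k+2\tilde\alpha_k<\varrho|\tilde g_k|^2\quad\text{or}\quad i_C=i_U=1,\tag{1}$$
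put $H_k=\check H_k+\varrho I$ and increase $n_C$ by one. Otherwise, put $H_k=\check H_k$. If $n_C\ge L$, put $i_C=1$.

Step 3. Stopping Test. Stop if $w_k:=\tilde g_k^TH_k\tilde g_k+2\tilde\alpha_k\le\epsilon$.

Step 4. Line Search. Put $d_k=-H_k\tilde g_k$ and choose $t_I\in[t_{\rm aux},t_{\max}]$. (Directly after a descent step, $t_I$ may instead be twice the previous stepsize.) The procedure below returns $t_k$, $g_{k+1}\in\partial f(x_k+t_kd_k)$, and $\beta$. After a descent step, go to Step 7. After a null step, put $x_{k+1}=x_k$ and $\alpha_{k+1}=\beta$.

Step 5. Aggregation. Among the convex combinations
$$(g,\alpha)=\lambda_1(g_m,0)+\lambda_2(g_{k+1},\alpha_{k+1})+\lambda_3(\tilde g_k,\tilde\alpha_k),$$
let $(\tilde g_{k+1},\tilde\alpha_{k+1})$ minimize $g^TH_kg+2\alpha$. Denote the minimum by $\varphi_k$.

Step 6. SR1 Update. Put $u_k=g_{k+1}-g_m$ and $v_k=H_ku_k-t_kd_k$. If $\tilde g_k^Tv_k<0$, and if either $i_C=0$ or
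$$\varrho|\tilde g_{k+1}|^2\le(\tilde g_{k+1}^Tv_k)^2/u_k^Tv_k\quad\text{and}\quad\varrho N\le|v_k|^2/u_k^Tv_k,\tag{2}$$
put $\check H_{k+1}=H_k-v_kv_k^T/u_k^Tv_k$ and $i_U=1$. Otherwise, put $\check H_{k+1}=H_k$ and $i_U=0$. Increase $k$ and go to Step 2.

Step 7. Descent Update. Put $x_{k+1}=x_k+t_kd_k$. The matrix $\check H_{k+1}$ is a positive-definite BFGS update of $H_k$ (with $i_U=1$), or $H_k$ itself (with $i_U=0$), or $\mu H_k$ for some $\mu>1$ (with $i_U$ unchanged). Increase $k$ and go to Step 1.

**Line Search Procedure.**

Data. Positive $c_A,c_L,c_R,c_T$ with $c_L<c_T$ and $c_T+c_A<c_R<1/2$, and constants $\gamma>0$, $\omega\ge1$, $\kappa\in(0,1/2)$.

Step (i). Put $t_A=0$ and $t=t_U=t_I$.

Step (ii). Evaluate $f$ and a subgradient $g$ at $x_k+td_k$, and put
$$\beta=\max\big[\,|f(x_k)-f(x_k+td_k)+td_k^Tg|,\ \gamma(t|d_k|)^\omega\big].$$
If $f(x_k+td_k)\le f(x_k)-c_Ttw_k$, put $t_A=t$. Otherwise, put $t_U=t$.

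Step (iii). Return a descent step if
$$f(x_k+td_k)\le f(x_k)-c_Ltw_k\quad\text{and}\quad(t\ge t_{\rm aux}\ \text{or}\ \beta>c_Aw_k).\tag{3}$$

Step (iv). Return a null step if
$$d_k^Tg-\beta\ge-c_Rw_k\quad\text{and}\quad(t-t_A)|d_k|\le D.\tag{4}$$

Step (v). Pick $t\in[t_A+\kappa(t_U-t_A),\,t_U-\kappa(t_U-t_A)]$ and go to Step (ii).

Parameters in the stated ranges are called admissible. By Lemma 2.2 of Ref. 1, the line search is finite if
$$\limsup_i g_i^Td\ge\liminf_i\,[f(x+t_id)-f(x)]/t_i$$
for all $x$, $d$, $t_i\downarrow0$, and $g_i\in\partial f(x+t_id)$. Convex functions and continuously differentiable functions have this property.

The next two facts are essentially contained in Ref. 1. We write $A\preceq B$ if $B-A$ is positive semidefinite.

**Lemma 2.1.** Let $r_k=u_k+t_k\tilde g_k$. Then $\tilde g_k^Tv_k<0$ if and only if $r_k^Td_k>0$. In this case, the SR1 update satisfies
$$\check H_{k+1}=H_k-\frac{H_kr_kr_k^TH_k}{r_k^TH_kr_k+t_kr_k^Td_k},\qquad \check H_{k+1}^{-1}=H_k^{-1}+\frac{r_kr_k^T}{t_kr_k^Td_k}.\tag{5}$$
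In particular, $\check H_{k+1}$ is positive definite and $\check H_{k+1}\preceq H_k$.

**Proof.** We have $v_k=H_kr_k$. Hence $\tilde g_k^Tv_k=-r_k^Td_k$ and $u_k^Tv_k=r_k^TH_kr_k+t_kr_k^Td_k$. The second formula in (5) is the Sherman–Morrison identity. □

**Lemma 2.2.** Suppose that, for all large $k$, iteration $k$ is a null step and $w_{k+1}\le\varphi_k$. If $\{H_k\}$ and $\{g_k\}$ are bounded, then $w_k\to0$.

**Proof.** Take $(\lambda_1,\lambda_2,\lambda_3)=(0,\lambda,1-\lambda)$ in Step 5. There is a constant $C$ such that, for all large $k$ and all $\lambda\in[0,1]$,
$$w_{k+1}\le w_k+2\lambda\big(\alpha_{k+1}-d_k^Tg_{k+1}-\tilde g_k^TH_k\tilde g_k-\tilde\alpha_k\big)+C\lambda^2\le w_k-\lambda(1-2c_R)w_k+C\lambda^2.$$
The second inequality uses (4). The choice $\lambda=0$ shows that $w_k$ is eventually nonincreasing. Its limit $\bar w$ satisfies $(1-2c_R)\bar w\le C\lambda$ for every $\lambda\in(0,1]$, so $\bar w=0$. □

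## 3. Cycling of the Published Method

The cycle has period two. In the first iteration, the correction produces a long direction, and the null step yields an aggregate with a large locality measure (Lemma 3.1). This measure switches off the test (1), so in the second iteration the scaling acts alone. The matrix is then so small that the aggregation discards everything except $g_m$ (Lemma 3.2). Theorems 3.1 and 3.2 exhibit functions that sustain this cycle.

Fix admissible parameters and let $\check H_1=I$. We consider a unit vector $e$ and a number $\Lambda>0$ such that the oracle returns multiples of $e$ on the ray $\{x_1+ye:y\ge0\}$, and
$$g_1=-\Lambda e,\qquad f(x_1+ye)\ge f(x_1)-\Lambda y,\quad y\ge0.\tag{6}$$
As long as the method makes null steps along this ray, $e$ is an eigenvector of all its matrices. We therefore identify multiples of $e$ with scalars, write $h_k$ for the corresponding eigenvalue of $H_k$, and call $y=td_k$ the displacement of a trial point.

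Let $\sigma\in(0,c_A]$ satisfy
$$\varrho\sigma^2\Lambda>16D,\qquad c_L\sigma\varrho\Lambda>4D,\qquad\sigma\varrho\Lambda^2>4\epsilon.\tag{7}$$
We call iteration $k$ *fresh* if all earlier iterations were null steps along the ray, $\tilde g_k=-\Lambda$, and $\tilde\alpha_k=0$. The first iteration is fresh. In a fresh iteration, the scaled eigenvalue is at most $D/\Lambda<\varrho$. Hence the correction is made, and
$$\varrho<h_k\le\varrho+D/\Lambda<2\varrho,\qquad d_k=h_k\Lambda,\qquad w_k=h_k\Lambda^2>\epsilon.\tag{8}$$

**Lemma 3.1.** Let a fresh iteration $k$ end with a null step such that
$$0\le g_{k+1}\le\Lambda,\qquad\sigma\varrho\Lambda^2\le\alpha_{k+1}\le c_A\varrho\Lambda^2,\qquad h_k-t_kd_k/u_k<\varrho N.\tag{9}$$
Put $p=\alpha_{k+1}/(h_ku_k)$. Then $\sigma\Lambda/4\le p<\Lambda/2$ and
$$\tilde g_{k+1}=-p,\qquad\tilde\alpha_{k+1}=h_kp(\Lambda-p)\le\alpha_{k+1}.\tag{10}$$
Moreover, no correction is made in iteration $k+1$, and
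$$0<d_{k+1}\le D,\qquad w_{k+1}\ge\sigma\varrho\Lambda^2/4>\epsilon.\tag{11}$$

**Proof.** Since $\Lambda\le u_k\le2\Lambda$ and $c_A<1/2$, the bounds on $p$ follow from (8) and (9). Step 5 minimizes
$$h_k(\lambda_2u_k-\Lambda)^2+2\lambda_2\alpha_{k+1}$$
over $\lambda_2\in[0,1]$. The derivative vanishes at $\lambda_2=(\Lambda-p)/u_k\in(0,1)$, which gives (10). Consequently,
$$2\tilde\alpha_{k+1}\ge\varrho\Lambda p\ge\max[\varrho p^2,\ \sigma\varrho\Lambda^2/4].$$
This proves the bound on $w_{k+1}$ and excludes the first alternative in (1).

Suppose that $i_C=1$ at Step 6 of iteration $k$. The second inequality in (2) reads $\varrho N\le h_k-t_kd_k/u_k$, which fails by (9), so $i_U=0$. If instead $i_C=0$ at that step, it is still zero when (1) is next tested. The second alternative in (1) is therefore excluded as well.

Thus $H_{k+1}$ is the scaled matrix, and $0<d_{k+1}=h_{k+1}p\le D$. □

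**Lemma 3.2.** Under the assumptions of Lemma 3.1, the line search of iteration $k+1$ keeps $t_A=0$ and can end only with a null step of displacement at most $D$. If it returns $g_{k+2}=-\Lambda$, then iteration $k+2$ is fresh.

**Proof.** By (6), (7), and (11), every $t>0$ satisfies
$$f(x_1+td_{k+1}e)\ge f(x_1)-t\Lambda D>f(x_1)-c_Ltw_{k+1}.$$
Since $c_T>c_L$, the first assertion follows from (3) and (4).

Let $g_{k+2}=-\Lambda$. By (10), the function minimized in Step 5 satisfies
$$\begin{aligned}&h_{k+1}\big(\Lambda-\lambda_3(\Lambda-p)\big)^2+2\lambda_2\alpha_{k+2}+2\lambda_3\tilde\alpha_{k+1}\\&\qquad\ge h_{k+1}\Lambda^2+2\lambda_2\alpha_{k+2}+2\lambda_3(\Lambda-p)(h_kp-h_{k+1}\Lambda),\end{aligned}$$
with equality for $\lambda_3=0$. We have $\alpha_{k+2}>0$ because $\gamma>0$. Furthermore, $h_{k+1}\le D/p$, and so
$$p(h_kp-h_{k+1}\Lambda)\ge\varrho\sigma^2\Lambda^2/16-D\Lambda>0$$
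by (7). The only minimizer is thus $(\lambda_1,\lambda_2,\lambda_3)=(1,0,0)$. □

**Theorem 3.1.** Let $N\ge1$ and let the parameters be admissible. For every sufficiently large $\Lambda$, the following holds. Let $f(x)=\Lambda|x|$, let the oracle return $0$ at the origin, let $\check H_1=I$, and let $x_1$ satisfy
$$5(D\varrho)^{1/2}\Lambda^{3/2}\le\max[\Lambda|x_1|,\gamma|x_1|^\omega]\le3^{-\omega}\min[t_{\rm aux},c_A]\,\varrho\Lambda^2.\tag{12}$$
Then, for every choice of the initial stepsizes and of the points in Step (v), Algorithm 2.1 never stops, and $x_k=x_1$ for all $k$.

**Proof.** Put
$$R=|x_1|,\qquad e=-x_1/R,\qquad\psi(y)=\max[\Lambda y,\gamma y^\omega],\qquad\sigma=\psi(R)/(\varrho\Lambda^2).$$
Then (6) holds, and (12) gives $5(D/(\varrho\Lambda))^{1/2}\le\sigma\le c_A$. Hence (7) holds for large $\Lambda$, uniformly in $x_1$. Since $\psi(2D)=O(\Lambda)$, we also have $R>2D$ for large $\Lambda$. Finally,
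$$3\Lambda R\le\psi(3R)\le3^\omega\psi(R)\le\min[t_{\rm aux},c_A]\,\varrho\Lambda^2.\tag{13}$$
All line searches are finite, because $f$ is convex.

Consider a fresh iteration. At displacement $y$, the subgradient and the linearization error are

- $-\Lambda$ and $0$, if $y<R$;
- $0$ and $\Lambda R$, if $y=R$;
- $\Lambda$ and $2\Lambda R$, if $y>R$.

Thus $\beta\le\psi(3R)\le c_A\varrho\Lambda^2<c_Aw_k$ whenever $y\le3R$.

A trial point that decreases $f$ has $y<2R$. By (8) and (13), its stepsize satisfies $t<2R/(\varrho\Lambda)<t_{\rm aux}$. Hence (3) never holds, and the search ends with a null step.

Since $t_Ad_k<2R$, condition (4) shows that the final displacement satisfies $y<2R+D<3R$. Also $y\ge R$, because $d_kg=-w_k$ for $y<R$, which violates (4). Therefore $g_{k+1}\in\{0,\Lambda\}$ and
$$\sigma\varrho\Lambda^2=\psi(R)\le\alpha_{k+1}\le c_A\varrho\Lambda^2,\qquad h_k-y/u_k\le\varrho+D/\Lambda-R/(2\Lambda)<\varrho.$$
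This is (9).

By Lemma 3.2, the next iteration is a null step with displacement at most $D<R$. It returns $-\Lambda$, so iteration $k+2$ is fresh. The assertion follows by induction, using (8) and (11). □

For large $\Lambda$, condition (12) describes a spherical shell with nonempty interior. The ratio of its inner radius to its outer radius tends to zero as $\Lambda\to\infty$. At each of its points, $f$ is differentiable and $|\nabla f|=\Lambda$.

In this example, the level set is much wider than $D$. The next theorem shows that this is not essential.

**Theorem 3.2.** Let $N\ge2$, let the parameters be admissible, and use $\check H_1=I$, $t_I=1$, and bisection in Step (v). There exist $f\in C^\infty(\mathbb R^N)$ and a point $x_1$ with $\nabla f(x_1)\ne0$ such that the set $\{x:f(x)\le f(x_1)\}$ has diameter less than $D$, Algorithm 2.1 never stops, and $x_k=x_1$ for all $k$.

**Proof.** Put $\sigma=c_A/2$ and $P=\sigma\varrho\Lambda^2$. Since $c_R<1/2$, we can take $\Lambda$ so large that (7) holds and
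$$P>\max[\gamma D^\omega,\ D\Lambda,\ c_R(D\Lambda+2P)].\tag{14}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,D/4]$ and to $1$ on $[D/2,\infty)$. For $(y,z)\in\mathbb R\times\mathbb R^{N-1}$, define
$$f(y,z)=-(1-\chi(y))\Lambda y+\chi(y)P+(8\Lambda/D)|z|^2.$$
Let $x_1=0$ and let $e$ be the first coordinate vector. Then (6) holds. The inequality $f\le0$ implies $0\le y\le D/2$ and $|z|\le D/4$, which proves the diameter bound. All line searches are finite, because $f$ is smooth.

In a fresh iteration, $d_k>D$. The displacement is halved until it lies in $(D/2,D]$, and all these trial points have $f=P>0$ and $g=0$. At the last one, $\beta=P<c_Rw_k$. A null step therefore occurs with $u_k=\Lambda$ and $\alpha_{k+1}=P$. Since $h_k<2\varrho\le\varrho N$, condition (9) holds. Moreover, $p=P/(h_k\Lambda)<\Lambda/4$.

We claim that the next null step has displacement at most $D/4$. There are two cases.

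(a) The SR1 update is made in iteration $k$. Then the eigenvalue before scaling is $t_kd_k/\Lambda\le D/\Lambda$. Hence $d_{k+1}<D/4$, and the claim follows from $t\le1$.

(b) The update is not made. Then $h_kp=P/\Lambda>D$, so $d_{k+1}=D$. By (10), $w_{k+1}\le D\Lambda+2P$. The displacements $D$ and $D/2$ give $g=0$ and $\beta=P$, and they violate (4) by (14). All further displacements are at most $D/4$.

In both cases $g_{k+2}=-\Lambda$, and Lemma 3.2 completes the induction. □

**Remark 3.1.** Both examples satisfy all assumptions of Theorem 3.2 of Ref. 1. The gap lies in part (i) of the proof of Lemma 3.6 there. It is argued that, once $i_C=1$, the matrix $H_k-\varrho I$ stays positive definite, because $\check H_{k+1}=H_k$ when no update is made. However, Step 2 may afterward multiply $\check H_{k+1}$ by a factor smaller than one. A later correction can then increase $w_k$.

## 4. Failure of the Method without Safeguards

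We now put
$$\varrho=0,\qquad D=\infty,\qquad\gamma=0.\tag{15}$$
Then $H_k=\check H_k$, and the SR1 update is made exactly when $r_k^Td_k>0$.

The failure in this case has a different cause. The aggregate $\tilde g_{k+1}$ is computed with $H_k$ but is used with $H_{k+1}$. In our example, from the second aggregation on, $\tilde g_{k+1}$ is the shortest element of the entire subdifferential in the norm defined by $H_k$. Nevertheless, the update always turns the direction into one of ascent. We first find a set of states that cannot be left (Lemma 4.1), and then show that the method enters it (Theorem 4.1).

Choose $M\ge\max[5t_{\max},1/c_L]$ and $\Gamma>2t_{\max}(M+1)^2$; note that $M>10$. In $\mathbb R^2$, put $a=(0,M+1)$ and $b_\pm=(\pm M,1)$, and define
$$f(x)=\max\big[a^Tx,\ b_+^Tx,\ b_-^Tx,\ -x^{(2)}-2\Gamma\big].\tag{16}$$
This convex function has bounded level sets, $f(0)=0$, and $\min f=f(0,-\Gamma)=-\Gamma$. The last piece is inactive for $|x|<\Gamma$, so all subgradients there have second component at least $1$. We start from
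$$x_1=0,\qquad g_1=a,\qquad H_1=\begin{pmatrix}1&-1\\-1&2M+1\end{pmatrix}.\tag{17}$$

During null steps, $H_k\preceq H_1$ by Lemma 2.1. By induction, $|\tilde g_k|\le M+1$, and every trial point has norm at most $t_{\max}(M+1)\operatorname{Tr}H_1<\Gamma$. Thus only the three linear pieces are met, and all locality measures vanish.

Every positive-definite $2\times2$ matrix $H$ has unique parameters $U>0$, $s\in\mathbb R$, and $q>0$ such that
$$g^THg=U\big[(g^{(1)}-sg^{(2)})^2+q(g^{(2)})^2\big].\tag{18}$$
The point $(s,1)$ is the unique minimizer of (18) on the half-plane $g^{(2)}\ge1$. We call a pair $(\tilde g,H)$ *trapped* if $\tilde g=(z,1)$ and
$$|z|\le1,\qquad|s|\le1,\qquad q\le4|s-z|.\tag{19}$$

**Lemma 4.1.** Suppose that all iterations before the $k$th were null steps and that $(\tilde g_k,H_k)$ is trapped. Then, for every $t_I\in(0,t_{\max}]$, the first trial point gives a null step, and $(\tilde g_{k+1},H_{k+1})$ is trapped.

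**Proof.** We omit the index $k$ and mark the new quantities by a prime. Since $q>0$, we have $s\ne z$. By symmetry in the first coordinate, we may assume that $\delta:=s-z>0$. Then $d=U(\delta,-q-\delta s)$, and
$$(b_+-b_-)^Td=2MU\delta>0,\qquad(b_+-a)^Td=MU\big(\delta(1+s)+q\big)>0,$$
$$b_+^Td=U\big(\delta(M-s)-q\big)\ge U\delta(M-5)>0.$$
Hence $f(td)>0$, the oracle returns $b_+$, and a null step is made with $t=t_I$. The point $(s,1)$ lies between $\tilde g$ and $b_+$, so $\tilde g'=(s,1)$. That is, $z'=s$.

Put
$$\tau=\frac t{M-t},\qquad A=1+s+\tau(1+z),\qquad E=\delta A+q,\qquad Z=q+\tau E.$$
Then $0<\tau\le1/4$ and $\delta\le A\le2+2\tau$. A direct calculation gives
$$r=b_+-a+t\tilde g=(M-t)(A-s,\,-1),\qquad r^Td=(M-t)UE>0.$$
The SR1 update is therefore made. With $\xi=g^{(1)}-sg^{(2)}$ and $\eta=g^{(2)}$, formula (5) yields
$$g^TH'g=U\Big[\xi^2+q\eta^2-\frac{(A\xi-q\eta)^2}{A^2+Z}\Big]=\frac{UZ}{A^2+Z}\big[(\xi+\delta'\eta)^2+q'\eta^2\big],$$
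where
$$\delta'=Aq/Z>0,\qquad q'=q\tau E(A^2+Z)/Z^2.$$
Thus $s'=s-\delta'$ and $|s'-z'|=\delta'$.

Since $Z\ge(1+\tau)q$ and $A<(1+\tau)(1+s)$, we have $\delta'<1+s$. Hence $-1<s'<s\le1$. Finally, using $\tau E<Z$, $\delta\le2$, and $q\le4\delta\le4A$, we obtain
$$\frac{q'}{\delta'}=A\frac{\tau E}Z+\frac{\tau E}A<A+\tau\delta+\frac{\tau q}A\le2+8\tau\le4.$$
So (19) holds for the new pair. □

**Theorem 4.1.** Apply Algorithm 2.1 with the parameters (15) to the function (16), starting from (17). Let the first two initial stepsizes equal $1$, and let all later ones be arbitrary in $(0,t_{\max}]$. Then every step is a null step. For $\epsilon=0$, the method runs forever at the nonstationary point $x_1$, and $w_k\to0$. For $\epsilon>0$, it stops at $x_1$, although $f(x_1)-\min f=\Gamma$.

**Proof.** It suffices to treat $\epsilon=0$. We have
$$d_1=(M+1)(1,-2M-1),\qquad w_1=(M+1)^2(2M+1).$$
The only active piece at $d_1$ is $b_+$, and
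$$f(d_1)=b_+^Td_1=-w_1/(2M+1)>-c_Lw_1.$$
Thus a null step is made. Since $H_1b_+=(M-1,M+1)$ and $(a-b_+)^TH_1b_+=2M>0$, the aggregation gives $\tilde g_2=b_+$. Moreover, $r_1=b_+$ and $r_1^Td_1<0$, so $H_2=H_1$.

Next, $d_2=-(M-1,M+1)$. The only active piece is $b_-$, with $b_-^Td_2=M^2-2M-1>0$. This is again a null step. The matrix $H_1$ has $s=1$, and $(1,1)$ lies between $b_-$ and $b_+$, so $\tilde g_3=(1,1)$.

Now $r_2=(0,1-M)$ and $r_2^Td_2=M^2-1>0$. By (5),
$$H_3^{-1}=\frac1{2M}\begin{pmatrix}2M+1&1\\1&J\end{pmatrix},\qquad J=1+2M\frac{M-1}{M+1}\ge\frac9{11}(2M+1)>17.$$
The parameters of $H_3$ satisfy $s=1/J$ and $s^2+q=(2M+1)/J\le11/9$. With $z=1$, we have $|s-z|>16/17$, so $(\tilde g_3,H_3)$ is trapped.

By Lemma 4.1, all further steps are null steps. We have $w_k>0$ because $\tilde g_k\ne0$. Since $H_{k+1}\preceq H_k$, Lemma 2.2 gives $w_k\to0$. □

**Remark 4.1.** Under (15), the null steps are invariant under linear changes of variables. The substitution $x=H_1^{1/2}\hat x$ therefore gives an example whose initial matrix is the identity.

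We do not prove that the run is infinite when $\varrho=0$ and $\gamma>0$. For a positive tolerance, however, neither $\gamma=0$ nor a start exactly at the kink is needed.

**Corollary 4.1.** Fix $\epsilon>0$, the function (16), the matrix $H_1$, and a sequence of initial stepsizes as in Theorem 4.1. Let $\varrho,\gamma>0$ be sufficiently small, let $D$ be sufficiently large, and let $x_1$ be sufficiently close to $0$ with $x_1^{(2)}>|x_1^{(1)}|$. Then Algorithm 2.1 stops at $x_1$ without making a descent step.

**Proof.** At such a point, $f$ is differentiable and $g_1=a$. In the run of Theorem 4.1, choose $K$ with $w_K<\epsilon$. Up to iteration $K$ of that run, each trial point has a unique active piece. The tests in Step 2 and in the line search, and the sign test in Step 6, are all decided by strict inequalities.

The minimizing pair in Step 5 is unique, because the objective is strictly convex in $g$ and increasing in $\alpha$. It therefore depends continuously on the data. By induction, a sufficiently small perturbation preserves all these decisions and the inequality $w_K<\epsilon$. The method stops at iteration $K$ at the latest. □

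## 5. Global Convergence of the Modified Method

The examples suggest keeping the correction and preventing the scaling from removing it. We change only the first operation of Step 2.

**Step 2′.** Compute $\theta_k$ as before. If $i_C=1$ and $i_U=0$, replace $\check H_k$ by
$$\theta_k\check H_k+(1-\theta_k)\varrho I.\tag{20}$$
Otherwise, replace it by $\theta_k\check H_k$. Continue with the test (1) as in Step 2.

The iterates coincide with those of Algorithm 2.1 as long as $\theta_k=1$. All matrices remain positive definite, and Step 2′ gives
$$w_k\ge\max[\varrho|\tilde g_k|^2,\,2\tilde\alpha_k],\qquad|d_k|\le D+2\varrho|\tilde g_k|.\tag{21}$$

Lemma 5.1 supplies the monotonicity that fails for the published method. The rest of the argument follows Refs. 1 and 4 and is included for completeness.

**Lemma 5.1.** Suppose that the modified method makes infinitely many iterations but only finitely many descent steps. Then, for all large $k$,
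$$w_{k+1}\le\varphi_k,\qquad\operatorname{Tr}H_{k+1}\le\operatorname{Tr}H_k.\tag{22}$$

**Proof.** If $i_C=0$ throughout, only finitely many corrections are made. By Lemma 2.1, we then have $H_{k+1}\preceq H_k$ for large $k$, which implies (22).

Otherwise, let $i_C$ become $1$ in iteration $\bar k$. A correction is made there, so $H_{\bar k}\succeq\varrho I$. Suppose that $k\ge\bar k$ and $H_k\succeq\varrho I$, and consider Step 2′ of iteration $k+1$.

(a) If $i_U=1$, the correction is made, so $H_{k+1}\succeq\varrho I$. If iteration $k$ was a null step, then (2) holds and
$$H_{k+1}\preceq H_k-v_kv_k^T/u_k^Tv_k+\varrho I.$$
The two inequalities in (2) give the two inequalities in (22).

(b) If $i_U=0$, the incoming matrix is $\mu H_k$ with $\mu\ge1$, and $\mu=1$ after a null step. The matrix (20) lies between $\varrho I$ and $\mu H_k$. Hence (1) fails, and $\varrho I\preceq H_{k+1}\preceq\mu H_k$. After a null step, this implies (22).

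By induction, (22) holds for every null step with $k\ge\bar k$. □

**Theorem 5.1.** Let $f$ be locally Lipschitz, let $\{x:f(x)\le f(x_1)\}$ be bounded, and let every line search be finite. Consider Algorithm 2.1 with Step 2′ and admissible parameters. If $\epsilon>0$, it stops after finitely many iterations. If $\epsilon=0$, either it stops at a stationary point, or every cluster point of $\{x_k\}$ is stationary.

**Proof.** The points $x_k$ and $x_k+t_Ad_k$ lie in the level set. By (4), every returned trial point is within distance $D$ of this set. Hence $\{g_k\}$ and $\{\tilde g_k\}$ are bounded, and so is $\{d_k\}$ by (21).

(i) Suppose that $x_k\to\bar x$ and $w_k\to0$ along a subsequence. We show that $\bar x$ is stationary. By Steps 1 and 5, $(\tilde g_k,\tilde\alpha_k)$ is a convex combination of pairs $(g,\alpha)$ with $g\in\partial f(y)$ and $\alpha\ge\gamma|y-x_k|^\omega$. For $r>0$, the pairs with $|y-x_k|>r$ have total weight at most $w_k/(2\gamma r^\omega)$, which tends to zero. Also $\tilde g_k\to0$ by (21). Therefore,
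$$0\in\operatorname{cl}\operatorname{conv}\bigcup_{|y-\bar x|\le2r}\partial f(y)\qquad\text{for all }r>0.$$
Since $\partial f$ is upper semicontinuous with compact convex values, $0\in\partial f(\bar x)$. The same argument shows that $w_k=0$ implies $0\in\partial f(x_k)$.

(ii) Suppose that the run is infinite and has finitely many descent steps. Then $x_k$ is eventually constant. Lemma 5.1 shows that $\{H_k\}$ is bounded, and Lemma 2.2 gives $w_k\to0$.

(iii) Suppose that there are infinitely many descent steps. By (3), $t_kw_k\to0$ along them. Assume that $w_k\ge\delta>0$ for infinitely many of these steps. Along this subsequence, $t_k\to0$, and so $t_kd_k\to0$. The Lipschitz continuity of $f$ and the boundedness of $\{g_k\}$ then give $\beta\to0$. This contradicts (3), which requires $\beta>c_A\delta$ once $t_k<t_{\rm aux}$. Hence $w_k\to0$ along the descent steps. Since null steps leave $x_k$ unchanged, every cluster point of $\{x_k\}$ is also a cluster point along the descent steps.

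Parts (ii) and (iii) exclude an infinite run when $\epsilon>0$. Together with (i), they prove the assertion for $\epsilon=0$. □

## 6. Numerical Examples

Both examples below are exact hand calculations.

The first illustrates the cycle of Section 3 with moderate numbers. Let $N=1$, $f(x)=254|x|$, $x_1=-12$, and $\check H_1=1$. Use unit initial stepsizes, bisection, and
$$\epsilon=0,\quad\varrho=t_{\rm aux}=\tfrac12,\quad D=L=\gamma=1,\quad\omega=2,\quad c_L=\tfrac18,\quad c_A=c_T=\tfrac15,\quad c_R=\tfrac9{20}.$$
The published method repeats the two rows of Table 1 forever.

**Table 1.** Cycle of Algorithm 2.1 for $f(x)=254|x|$.

| $k$ | $\tilde g_k$ | $\tilde\alpha_k$ | $H_k$ | $d_k$ | $w_k$ | Trial points | $g_{k+1}$ | $\alpha_{k+1}$ |
|---|---|---|---|---|---|---|---|---|
| odd | $-254$ | $0$ | $64/127$ | $128$ | $32512$ | $116,\,52,\,20,\,4$ | $254$ | $6096$ |
| even | $-381/16$ | $2762.25$ | $16/381$ | $1$ | $5548.3125$ | $-11$ | $-254$ | $1$ |

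In odd iterations, the better point $4$ is found but rejected, because $t=1/8<t_{\rm aux}$ and $\beta=6096<c_Aw_k$. In even iterations, the decrease $254$ falls short of $c_Lw_k$. With Step 2′, the second iteration has $d_2=1525/128$ instead, and it makes a descent step to $x_3=-11/128$.

The second example shows the mechanism of Section 4 in a self-similar form. Use (15) and unit steps at the origin for
$$f(x)=\max[7|x^{(1)}|+x^{(2)},\,4x^{(2)}],$$
and consider the state
$$g_m=(0,4),\qquad\tilde g_k=(-1,1),\qquad\tilde\alpha_k=0,\qquad H_k=\begin{pmatrix}1&-1\\-1&9\end{pmatrix}.$$
Then $d_k=(2,-10)$, $f(d_k)=4$, $g_{k+1}=(7,1)$, $v_k=(8,-24)$, and $u_k^Tv_k=128$. Hence
$$\tilde g_{k+1}=(1,1),\qquad H_{k+1}=\frac12\begin{pmatrix}1&1\\1&9\end{pmatrix}.$$
The direction $-H_k\tilde g_{k+1}=(0,-8)$ would give a descent step. The update, however, produces the mirror image of the previous state with the matrix halved. Thus $w_k$ is halved in every iteration, while the distance from $0$ to $\partial f(0)$ remains $1$.
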